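# A Short Proof That Robust Monitor Placement Is a Hitting Set Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*—He, Ma, Gkelias, Leung, Swami, and Towsley showed that the smallest monitor sets identifying additive link metrics in several undirected topologies, from measurements along simple paths, are the optimal solutions of a generalized hitting set problem. We give a short proof of this theorem for arbitrary topologies and for their original constraints. The proof starts from the linear-algebraic definition of identifiability and uses only Menger's theorem and elementary facts about connectivity. Its main step shows that, under a simple cut condition, promoting a neighbor of a monitor to a monitor yields no new information. The identifiability criterion for connected static networks and the NP-hardness of robust placement follow in a few lines each.**

## I. Introduction

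In network tomography, link metrics such as delays are recovered from their sums along paths between designated nodes, called *monitors*. Whether the recovery is unique depends on where the monitors are. When the topology changes over time, one would like a single small set of monitors that works for every anticipated topology.

He et al. [1] reduced this task to a covering problem. Their algorithm *Feasible Monitor Placement (FMP)* turns a topology into constraints of the form "this set of nodes must contain at least $k$ monitors." Their main theorem [1, Theorem IV.4] states that a smallest set satisfying the constraints of all the topologies is an optimal placement. Its substance is that the constraints characterize identifiability exactly [1, Lemma IV.3].

The development in [1] starts from a theory of static networks whose proofs need either a long case analysis or a substantial theorem on spanning trees. In this paper, we prove the characterization and the main theorem without assuming any of that theory.

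### A. Related Work

Earlier work falls into two groups: (1) results on identifiability, and (2) graph-theoretic arguments that we reuse.

In group (1), Gopalan and Ramasubramanian [2] treated measurements that may contain cycles. For simple paths, Ma et al. [3] characterized identifiability by the 3-vertex-connectivity of an extended graph, and separately proved the optimality of a placement algorithm. We know of two proofs that their condition is sufficient. The first [3], [4] reduces to two monitors, finds a non-separating cycle, a second cycle, and two connecting paths for each link, and then analyzes three types of links over several pages. The second [5] builds measurement paths from three independent spanning trees, whose existence is established through non-separating ear decompositions [6].

The result for several topologies appears in [1] and in its journal version [7]. The proofs for [1] are deferred to a technical report. We have not consulted that report or the proofs in [7], so our comparison is with the static theory on which [1] builds.

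In group (2), the calculation in our Lemma III.2 is due to Thomas and Yoo [8, Lemma 2.4], in the setting of group-labelled graphs; see also [9]. Together with [8, Lemma 2.3], it already settles the case of a 3-vertex-connected network with three monitors. Recovering three path metrics from their pairwise sums is the device used in [5]. Deficient sets come from work on source location [10], and Cicalese et al. [11, Proposition 1] describe connectivity requirements as hitting conditions on such sets. That a minimal side of a 2-vertex cut becomes 3-vertex-connected when the cut is joined by a link is a classical idea from Tutte's decomposition theory [12]. We prove each of these facts in the form in which we need it.

### B. Summary of Contributions

The theorems reproved here are due to [1] and [3]. Our contribution is the route to them:

1) We show that a placement identifies a topology if and only if it meets every nonempty node set with at most two outside neighbors. Sufficiency is proved by promoting one node at a time to a monitor. This induction replaces both the classification of links and the independent spanning trees.

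2) We show that the FMP constraints express the same condition. The argument examines a single minimal set and does not involve the placement algorithm of [3]. The main theorem follows at once.

3) We deduce the criterion of [3] for connected networks with at least three monitors, and the NP-hardness result of [1].

Section II fixes the model. Section III treats identifiability in one topology. Section IV proves the main theorem, and Section V concludes.

## II. Problem Formulation

### A. Network Model

A topology is a finite simple undirected graph $\mathcal G=(V,L)$, not necessarily connected. For $X\subseteq V$, let $N(X)$ be the set of nodes outside $X$ that are adjacent in $\mathcal G$ to a node of $X$.

A graph is *$k$-connected* if it has more than $k$ nodes and stays connected whenever fewer than $k$ nodes are deleted. A *2-vertex cut* is a pair of nodes whose deletion disconnects the graph. A *block*, or biconnected component, is a maximal subgraph that is 2-connected or is a clique on at most two nodes. We use three elementary facts:

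- Every link lies in exactly one block.
- Deleting a node or a link from a 3-connected graph leaves a 2-connected graph.
- Subdividing a link preserves 2-connectivity.

For $A,M\subseteq V$, an *$A$–$M$ path* is a simple path that meets $A$ exactly in its first node and $M$ exactly in its last node. It may consist of a single node.

**Menger's theorem** [13, Theorem 3.3.1]. *Either there are $k$ pairwise node-disjoint $A$–$M$ paths, or some set of fewer than $k$ nodes meets every $A$–$M$ path.*

### B. Objective of Network Tomography

A *placement* is a set $M\subseteq V$ of monitors. A *measurement path* for $M$ is a simple path whose ends are two distinct monitors. Given link metrics $w:L\to\mathbb R$, let $w(P)$ be the sum of $w$ over the links of a path or cycle $P$.

We call $w$ *invisible to $M$* if $w(P)=0$ for every measurement path $P$ for $M$. Two assignments of metrics give the same measurements exactly when their difference is invisible. The notion of identifiability in [1], including its convention on isolated nodes, therefore reads as follows.

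**Definition 1.** A placement $M$ *identifies* $\mathcal G$ if it contains every isolated node and only $w=0$ is invisible to $M$.

### C. Objective of Monitor Placement

Given topologies $\mathcal G_1,\dots,\mathcal G_T$ on a common node set $V$, an *optimal placement* is a smallest set that identifies all of them.

For a family $\mathcal F$ of pairs $(S,k)$, with $S\subseteq V$ and $k$ an integer, we say that $M$ *satisfies* $\mathcal F$ if $|M\cap S|\ge k$ for all $(S,k)\in\mathcal F$. The generalized hitting set problem min-HSP$(V,\mathcal F)$ asks for a smallest such $M\subseteq V$.

## III. Identifiability in Static Networks

### A. Identifiability Condition

The only obstacle to identifiability turns out to be a region that has no monitor and at most two entrances.

**Definition 2.** A set $X\subseteq V$ is *deficient* if $X\neq\emptyset$ and $|N(X)|\le2$.

**Theorem III.1.** *A placement $M$ identifies $\mathcal G$ if and only if it meets every deficient set.*

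We prepare the proof with two lemmas.

### B. Promotion of a Node to a Monitor

Throughout this subsection, $M$ meets every deficient set and $w$ is invisible to $M$. We first note that

$$\text{for every } A\subseteq V \text{ with } |A|\ge3, \text{ there are three disjoint } A\text{–}M \text{ paths.}\tag{1}$$

Otherwise, by Menger's theorem, a set $Z$ of at most two nodes meets all $A$–$M$ paths. Take a node of $A\setminus Z$. Its connected component in $\mathcal G-Z$ is deficient and contains no monitor, a contradiction.

Although cycles cannot be measured, (1) determines their metrics.

**Lemma III.2** (cf. [8]). *Every cycle $C$ has $w(C)=0$.*

*Proof.* Take three disjoint $V(C)$–$M$ paths. Their first nodes divide $C$ into three arcs. Fix one arc and the two paths that start at its ends. These two paths form a measurement path with the arc, and another with the rest of $C$. So the arc and the rest of $C$ have equal metrics, namely $w(C)/2$. Summing over the three arcs gives $w(C)=3w(C)/2$, and hence $w(C)=0$. ∎

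The next lemma is the main step.

**Lemma III.3.** *If $v\notin M$ is adjacent to a monitor $m$, then $w$ is invisible to $M\cup\{v\}$.*

*Proof.* We first show that $w(vm)=0$. Since $\{v\}$ is not deficient, (1) gives three disjoint $N(\{v\})$–$M$ paths. None contains $v$, because $v$ cannot be the last node and its successor would lie in $N(\{v\})$. At least two of them avoid $m$. Prefixing $v$ to these two gives paths $P,Q$ from $v$ to $M$ that avoid $m$ and share only $v$. Any two of $P$, $Q$, and $vm$ form a measurement path, so

$$2w(vm)=w(P+vm)+w(Q+vm)-w(P\cup Q)=0.$$

Every new measurement path has $v$ as an end. Let $R$ be its segment from $v$ to the first node of $M$. The remainder is a single node or a measurement path for $M$, so it suffices to show that $w(R)=0$.

If $R$ ends at a monitor other than $m$, then $R+vm$ is a measurement path for $M$. If $R$ ends at $m$, then either $R=vm$, or $R+vm$ is a cycle and Lemma III.2 applies. In each case, $w(vm)=0$ gives $w(R)=0$. ∎

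### C. Proof of the Condition

*Proof of Theorem III.1.* Suppose that $M$ meets every deficient set. Then it contains all isolated nodes. Let $w$ be invisible to $M$. If $M\ne V$, then $V\setminus M$ is not deficient, so some $v\notin M$ is adjacent to a monitor. By Lemma III.3, $w$ is invisible to $M\cup\{v\}$, and this larger set still meets every deficient set. By induction, $w$ is invisible to $V$. Every link is a measurement path for $V$, so $w=0$.

Conversely, suppose that a deficient set $X$ contains no monitor. If $N(X)=\emptyset$, then $X$ contains an isolated node or a link that lies on no measurement path, so $M$ does not identify $\mathcal G$.

Otherwise, choose $a\in N(X)$. Let $w$ be $+1$ on the links between $a$ and $X$, $-1$ on all other links leaving $X$, and $0$ elsewhere. Whenever a measurement path visits $X$, it enters and leaves through two distinct nodes of $N(X)$, exactly one of which is $a$. The visit contributes $1-1=0$. Thus $w$ is nonzero and invisible to $M$. ∎

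We can now recover the criterion that [1] quotes as its starting point, although we will not need it. Let $\mathcal G_{ex}$ be obtained from $\mathcal G$ by adding two virtual monitors, each adjacent to all of $M$.

**Corollary III.4** ([3]). *If $\mathcal G$ is connected and $|M|\ge3$, then $M$ identifies $\mathcal G$ if and only if $\mathcal G_{ex}$ is 3-connected.*

*Proof.* If a deficient set $X$ misses $M$, then $N(X)$ separates it from the virtual monitors. Conversely, let $\mathcal G_{ex}-Z$ be disconnected, with $|Z|\le2$. Since $\mathcal G$ is connected, some virtual monitor survives. Some real monitor also survives, so all surviving real and virtual monitors lie in one component. Any other component is a deficient set that misses $M$. Now apply Theorem III.1. ∎

## IV. Monitor Placement for Dynamic Networks

### A. Constraints Computed by FMP

We recall the decomposition used in [1], [3]. Let $\mathcal B$ be a block with at least three nodes. Starting from $\mathcal B$, repeatedly add a *virtual link* between two nonadjacent nodes that form a 2-vertex cut of the current graph, until no such pair remains. Whatever choices are made, the resulting graph $\mathcal B^+$ has two properties:

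- **(V1)** The ends of each virtual link form a 2-vertex cut of $\mathcal B$.
- **(V2)** The nodes of each 2-vertex cut of $\mathcal B^+$ are adjacent in $\mathcal B^+$.

The *triconnected components* of $\mathcal B$ are the maximal subgraphs of $\mathcal B^+$ that are 3-connected or are cliques on at most three nodes.

These components cover all links, and each is a triangle or is 3-connected. To see this, split $\mathcal B^+$ at a 2-vertex cut $\{p,q\}$, if there is one, into two smaller induced subgraphs that overlap in the link $pq$. As $p$ and $q$ are adjacent, any node set that disconnects a part also disconnects the whole. Both parts are therefore 2-connected and satisfy (V2). Continued splitting places every link in a triangle or a 3-connected subgraph.

Each component $\mathcal D$ has a set $S_{\mathcal D}$ of *separation vertices*:

- For a connected component, $S_{\mathcal D}=\emptyset$.
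- For a block, $S_{\mathcal D}$ consists of its nodes that lie in another block.
- For a triconnected component of $\mathcal B$, $S_{\mathcal D}$ consists of its nodes that lie in $S_{\mathcal B}$ or in another triconnected component of $\mathcal B$.

A link of $\mathcal G$ that leaves $\mathcal D$ lies in another block or triconnected component. Hence

$$N\big(V(\mathcal D)\setminus S_{\mathcal D}\big)\subseteq S_{\mathcal D}.\tag{2}$$

The output $\mathcal F(\mathcal G)$ of FMP [1, Algorithm 2] consists of the following pairs:

- **(F1)** $(\{v\},1)$ for every node $v$ of degree at most two.
- **(F2)** $(V(\mathcal D)\setminus S_{\mathcal D},\,3-|S_{\mathcal D}|)$ whenever $|S_{\mathcal D}|<3$ and $\mathcal D$ is a block with at least three nodes or a triconnected component of such a block.
- **(F3)** $(V(\mathcal D),\,\min(3,|V(\mathcal D)|))$ for every connected component $\mathcal D$.

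For a component with at most two nodes, (F3) follows from (F1). Every other constraint in (F2) and (F3) concerns a component with at least three nodes, and says precisely that

$$\big|S_{\mathcal D}\cup(M\cap V(\mathcal D))\big|\ge3.\tag{3}$$

### B. Correctness of the Constraints

We show that every minimal deficient set is accounted for by one constraint. Singletons correspond to (F1), and the next lemma handles the rest.

**Lemma IV.1.** *Let $X$ be an inclusion-minimal deficient set with $|X|\ge2$. Then some block or triconnected component $\mathcal D$ with at least four nodes has $V(\mathcal D)=X\cup N(X)$ and $S_{\mathcal D}\subseteq N(X)$.*

*Proof.* For $x\in X$, the set $X\setminus\{x\}$ is not deficient, and its neighbors lie in $N(X)\cup\{x\}$. So $N(X)$ consists of exactly two nodes $a,b$. Let $\mathcal H$ be the subgraph of $\mathcal G$ induced on $X\cup\{a,b\}$, with the link $ab$ added if it is absent.

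*1) $\mathcal H$ is 3-connected.* It has at least four nodes. Suppose that $\mathcal H-Z$ is disconnected, with $|Z|\le2$. Since $a$ and $b$ are adjacent, some component $Y$ of $\mathcal H-Z$ contains neither. Then $Y\subseteq X$ and $N(Y)\subseteq Z$. Minimality gives $Y=X$, and hence $Z=\{a,b\}$. But then $Y$ is all of $\mathcal H-Z$, a contradiction.

Thus $\mathcal H-ab$ is a 2-connected subgraph of $\mathcal G$, and lies in a block $\mathcal B$. All links incident to $X$ lie in $\mathcal B$, so $X\cap S_{\mathcal B}=\emptyset$. If $V(\mathcal B)=V(\mathcal H)$, we take $\mathcal D=\mathcal B$. Assume from now on that $\mathcal B$ has a node $z$ outside $\mathcal H$.

*2) No node of $X$ belongs to a 2-vertex cut of $\mathcal B$.* A path from $z$ to $X$ in the connected graph $\mathcal B-b$ reaches $a$ before it reaches $X$. Likewise, a path from $z$ to $X$ in $\mathcal B-a$ reaches $b$ first. So $\mathcal B-X$ contains a path from $a$ to $b$. Replacing $ab$ by this path turns $\mathcal H$ into a subdivision $\mathcal K\subseteq\mathcal B$.

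Let $x\in X$, and let $y$ be any other node of $\mathcal B$. The graph $\mathcal K-x$ is a subdivision of the 2-connected graph $\mathcal H-x$. Hence $\mathcal K-\{x,y\}$ is connected, and it contains all neighbors of $x$ other than $y$. Every component of $\mathcal B-\{x,y\}$ contains such a neighbor, because $\mathcal B-y$ is connected. Therefore $\mathcal B-\{x,y\}$ is connected.

*3) $\mathcal H$ is the required component.* By step 2 and (V1), no virtual link is incident to $X$. So $\{a,b\}$ still separates $X$ from $z$ in $\mathcal B^+$, and $ab$ is a link of $\mathcal B^+$ by (V2). Thus $\mathcal H$ is an induced subgraph of $\mathcal B^+$.

Any triangle or 3-connected subgraph of $\mathcal B^+$ that meets $X$ lies inside $\mathcal H$, since deleting $a$ and $b$ cannot disconnect it. Hence $\mathcal H$ is a triconnected component, and the only one of $\mathcal B$ that meets $X$. Together with $X\cap S_{\mathcal B}=\emptyset$, this gives $S_{\mathcal H}\subseteq\{a,b\}$. ∎

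**Lemma IV.2** ([1, Lemma IV.3]). *A placement $M$ identifies $\mathcal G$ if and only if it satisfies $\mathcal F(\mathcal G)$.*

*Proof.* By Theorem III.1, it suffices to show that $M$ violates a constraint if and only if it misses a deficient set.

If (F1) fails at $v$, then $\{v\}$ is such a set. If (3) fails for a component $\mathcal D$ with at least three nodes, put $Z=S_{\mathcal D}\cup(M\cap V(\mathcal D))$, so that $|Z|\le2$. The set $V(\mathcal D)\setminus Z$ is nonempty and misses $M$. By (2), its neighbors lie in $Z$, so it is deficient.

Conversely, if $M$ misses a deficient set, it misses an inclusion-minimal one, say $X$. If $|X|=1$, then (F1) fails. Otherwise, the component $\mathcal D$ of Lemma IV.1 has $S_{\mathcal D}\cup(M\cap V(\mathcal D))\subseteq N(X)$, so (F2) fails. ∎

*Discussion:* The last paragraph never uses (F3). The constraints on connected components in FMP are therefore always implied by the others.

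### C. Optimal Monitor Selection

The main theorem now follows.

**Theorem IV.3** ([1, Theorem IV.4]). *Let $\mathcal G_1,\dots,\mathcal G_T$ be arbitrary topologies on $V$, and let $\mathcal F=\bigcup_{t=1}^T\mathcal F(\mathcal G_t)$. The optimal solutions of min-HSP$(V,\mathcal F)$ are exactly the optimal placements for $\mathcal G_1,\dots,\mathcal G_T$.*

*Proof.* By Lemma IV.2, a set $M$ satisfies $\mathcal F$ if and only if it identifies every $\mathcal G_t$. The two problems thus minimize $|M|$ over the same sets. ∎

Deficient sets also give a direct proof of the accompanying hardness result.

**Theorem IV.4** ([1, Theorem IV.5]). *Finding an optimal placement is NP-hard when the number of topologies is part of the input.*

*Proof.* Given nonempty sets $S_1,\dots,S_n\subseteq U$ with $|U|\ge3$, it is NP-hard to find a smallest subset of $U$ that meets them all [14]. Let $V=U\cup\{a,b,c\}$, where $a,b,c$ are new nodes.

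Let $\mathcal G_0$ be a clique on $U$, with $a,b,c$ attached as leaves to three distinct nodes. Each leaf is deficient. No nonempty $X\subseteq U$ is deficient, because for each leaf, $N(X)$ contains either that leaf or its neighbor. By Theorem III.1, $M$ identifies $\mathcal G_0$ if and only if $a,b,c\in M$.

For $1\le i\le n$, let $\mathcal G_i$ be the union of the cliques on $S_i\cup\{a,b\}$ and $V\setminus S_i$, and suppose that $a,b,c\in M$. The set $S_i$ is deficient in $\mathcal G_i$. If $M$ meets it, then every non-monitor is adjacent to three monitors, so $M$ meets every deficient set. Thus $M$ identifies $\mathcal G_i$ if and only if it meets $S_i$.

The placements that identify $\mathcal G_0,\dots,\mathcal G_n$ are therefore exactly the hitting sets with $a,b,c$ added. ∎

## V. Conclusion

We have derived the hitting set characterization of robust monitor placement from the definition of identifiability and Menger's theorem. Identifiability and the FMP constraints both say that every deficient set contains a monitor. The first equivalence comes from promoting nodes until every link can be measured directly. The second comes from locating a minimal deficient set in the decomposition.
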